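\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ca}{c^{\mathfrak a}}
\newcommand{\cb}{c^{\mathfrak b}}
\newcommand{\vG}{\vec G}
\newcommand{\tf}{\widetilde f}
\newcommand{\tD}{\widetilde D}
\newcommand{\tT}{\widetilde T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Anglers' fishing problem on an unknown lake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An angler fishes two stocks with two rods under a deadline. At a first stopping time he withdraws the first rod and intensifies the second. At a second stopping time he leaves. Each stock is a Poisson population of fish with bounded values and exponential catch times. Its size and the joint law of the rates and values are arbitrary and unknown. The pay-off is the value of the catch minus a linear cost of time. We determine the regret against an angler who knows the lake, when the stocks and the costs are of order $n$. Suppose that the informed angler makes his first stop strictly inside the fishing period, and exclude two borderline cases. If he leaves before the deadline, the locally minimax regret is $(\kappa+o(1))\log^2n$ with an explicit constant $\kappa$. A formula of the same kind holds for the classical problem with one rod. If the deadline forces him to leave, the locally minimax regret is $n^{\beta+o(1)}$ with $\beta=\frac2\pi\arccos(s^*/u^*)$, where $s^*$ and $u^*$ are the efforts spent on the second stock up to his two stops. One explicit strategy attains both values. Over all lakes whose size is at most a fixed, sufficiently large multiple of $n$, the minimax regret is of order $n/\log n$.
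\end{abstract}

\section{Introduction}

The ``fishing problem'' asks when to give up a search whose yield decays because the objects found are removed. It goes back to Starr~\cite{Sta} and to Starr and Woodroofe~\cite{SW}. It was developed by Vardi~\cite{Var} and by Kramer and Starr~\cite{KrS}, and Ferguson~\cite{Fer} gives a review together with the Poisson version used below. Karpowicz~\cite{Kar} studied it with a second decision, a change of place. Karpowicz and Szajowski~\cite{KS} let the angler start with two rods, change his technique at one stopping time, and end the expedition at another one before a deadline. They construct the two times by dynamic programming, for renewal streams with known distributions. Their leading application is software testing (cf.\ Dalal and Mallows~\cite{DM}), where a general search for bugs is followed by an intensive search for one kind.

A tester does not know these distributions, and the cost of such ignorance has been part of the subject since \cite{Sta}. The adaptive solutions known to us use a parametric law of the catch times or additional observations, such as sizes related to the catch rates \cite{KrS}, repeated catches (Rasmussen and Starr~\cite{RS}) or repeated expeditions (Ankirchner and Thiel~\cite{AT}). If each bug has its own unknown rate and is seen only once, all that is known about the shape of the intensity of discoveries is that it is completely monotone (Miller~\cite{Mil}). Sofer and Miller~\cite{SM} estimate and extrapolate the intensity under this constraint. We are not aware of a determination of the regret in this model, even for one rod.

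\emph{We solve the single and the double stopping problem asymptotically for a lake with arbitrary unknown catch rates.} We keep the two decisions and the deadline of \cite{KS}. We take the utility and the costs linear, and we replace the renewal streams by the depleting stocks of the original fishing problem. When the stocks and the costs are of order $n$, the results are as follows.
\begin{enumerate}
\item With one rod and an interior optimal time $T$, the locally minimax regret is
\[
(1+o(1))\,\frac{v(T)}{4\pi^2\,T\,|f'(T)|}\,\log^2 n ,
\]
where $nf$ and $nv$ are the rates of growth of the mean and the variance of the catch (Theorem~\ref{th:one}).
\item With two stops, on a lake which is regular in the sense of Definition~\ref{def:reg}, a formula of this kind holds if the deadline does not bind. If it binds, the locally minimax regret is $n^{\beta+o(1)}$ with an explicit $\beta\in(0,1)$. One strategy is optimal in both cases (Theorem~\ref{th:two}).
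\item Over all lakes with a fixed, sufficiently large bound on their normalized size, the minimax regret of the double stopping problem is of order $n/\log n$ (Theorem~\ref{th:worst}).
\end{enumerate}
The deadline matters for the following reason. Without it, each stop requires only the present catch rate. When it binds, the first stop requires the rate at the end of the expedition, which has to be extrapolated.

The closest analytic work is that of Brown and Grabovsky~\cite{BG}. They study completely monotone functions which agree in $L^2(0,1)$ to relative precision $\epsilon$, and show that the largest discrepancy at $x\ge1$ is $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. For a ball of a Hardy space they also find the discrepancy $(\sqrt2/\pi+o(1))\,\epsilon|\log\epsilon|$ at $x=1$. These are the deterministic counterparts of our exponent and of our constant. We do not use their theorems, because we need causal estimates from Poisson data, control of their first passage times, and lower bounds near every given lake. All three come from one explicit pair of convolution exponentials. It is modelled on the spectral factorization of Wiener~\cite{Wie}, in the white noise form of Yovits and Jackson~\cite{YJ}. The use of the van Trees inequality for sharp constants in analytic classes follows Golubev and Levit~\cite{GoL}. The worst case is treated by polynomial approximation and moment matching, as in the work of Wu and Yang~\cite{WY} on unseen species, and its logarithmic factor parallels the one found by Orlitsky, Suresh and Wu~\cite{OSW}.

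\subsection{The expedition with one rod}

A \emph{stock} is a finite non-zero measure $G$ on $(0,\infty)\times(0,1]$. The fish form a Poisson process with intensity $nG$. A fish $(\lambda,x)$ has value $x$. It is caught when the \emph{exposure} of the stock, i.e.\ the effort spent on it, reaches an independent exponential level of rate $\lambda$. The angler sees the exposures $Z_j$ at which fish are caught and their values $X_j$, but not their rates. This \emph{record} is a Poisson process with intensity $n\,dt\int_\lambda\lambda e^{-\lambda t}G(d\lambda,dx)$. Put $M(t)=\sum_{Z_j\le t}X_j$ and
\[
F(t)=\int x(1-e^{-\lambda t})\,dG,\qquad f(t)=\int x\lambda e^{-\lambda t}\,dG,\qquad v(t)=\int x^2\lambda e^{-\lambda t}\,dG .
\]
Then $F'=f$, $f'<0$, and $M-nF$ is a martingale. We write $\|\cdot\|$ for the total variation norm, and stocks always converge in this norm. For every signed $G$ and $t>0$,
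\begin{equation}\label{eq:norm}
\max\{|F(t)|,\ t|f(t)|,\ t|v(t)|,\ t^2|f'(t)|\}\le\|G\| .
\end{equation}

With one rod, exposure equals time. The angler pays $nc>0$ per unit of time and has to stop by a time $t_1<\infty$. Stopping at $t$ gives $M(t)-nct$. He knows $n$, $c$ and $t_1$. He does not know $G$, and in particular he does not know the expected number $n\|G\|$ of fish.

\subsection{The expedition with a change of technique}

A \emph{lake} is a pair $\vG=(G_1,G_2)$ of stocks with independent records. The angler starts with one rod on each stock and pays $n\ca>0$ per unit of time. At a moment $s$ he abandons the first stock for good. From then on the exposure of the second stock grows at a known speed $\rho>1$, and he pays $n\cb>0$ per unit of time. He leaves at a moment $t\in[s,t_0]$, where $t_0<\infty$ is the deadline.

We describe the second stop by the final exposure $u=s+\rho(t-s)$. Put
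\[
U(s)=s+\rho(t_0-s),\qquad p=\cb/\rho,\qquad q=\ca-p .
\]
The possible decisions form the triangle $\Delta=\{(s,u):0\le s\le t_0,\ s\le u\le U(s)\}$, and the pay-off is
\[
M_1(s)+M_2(u)-n(qs+pu).
\]

\section{The optimization problem and the regret}

\subsection{Filtrations and Markov moments}

Let $\cF_{s,u}$ be generated by the first record on $(0,s]$, the second record on $(0,u]$ and an independent randomization.

\begin{definition}
A \emph{strategy} is a $\Delta$-valued function $S=(\sigma,\tau)$ of the records and the randomization such that $\{\sigma\le s\}\in\cF_{s,s}$ and $\{\sigma\le s,\tau\le u\}\in\cF_{s,u}$ whenever $s\le u$.
\end{definition}

Both $\sigma$ and $\tau$ are then stopping times of $(\cF_{t,t})$. By optional sampling, the expected pay-off is $n\bE w(\sigma,\tau)$, where
\[
w(s,u)=[F_1(s)-qs]+[F_2(u)-pu].
\]
This function is strictly concave, so it has a unique maximizer $(s^*,u^*)$ in $\Delta$. An angler who knows $\vG$ stops at this point. The \emph{regret} of $S$ is
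\[
R_n(S,\vG)=n\,\bE\,[w(s^*,u^*)-w(\sigma,\tau)],
\]
and we call the expression in brackets the \emph{loss}. For one rod, the regret $R_n(\tau,G)$ of a randomized stopping time $\tau\le t_1$ is defined in the same way, with $F(t)-ct$ in place of $w$.

Throughout, $L=\log n$ and $n$ is large. The letter $C$ denotes positive constants which may depend on the fixed data of a statement, but not on $n$. Quantities belonging to a stock $G^{[n]}$ or $G^\theta$ carry the same superscript.

\subsection{The informed angler}

Let $J(s)=\max_{s\le u\le U(s)}w(s,u)$. The maximum is at $u=s$ if $f_2(s)\le p$, at $u=U(s)$ if $f_2(U(s))\ge p$, and at the root of $f_2=p$ otherwise. Hence $J'=D$, where
\begin{equation}\label{eq:D}
D(s)=f_1(s)-q-(p-f_2(s))^+-(\rho-1)\bigl(f_2(U(s))-p\bigr)^+ .
\end{equation}
The function $D$ is continuous and strictly decreasing on $(0,t_0]$.

\begin{definition}\label{def:reg}
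A lake is \emph{regular} if $0<s^*<t_0$, $f_2(s^*)\ne p$ and $f_2(U(s^*))\ne p$. Then $D(s^*)=0$, and the lake has one of three types.
\begin{itemize}
\item[(A)] $f_2(U(s^*))<p<f_2(s^*)$. The angler changes his technique and later leaves before the deadline. Here $f_1(s^*)=q$ and $f_2(u^*)=p$.
\item[(B)] $f_2(s^*)<p$. He leaves at the first stop. Here $u^*=s^*$ and $f_1(s^*)+f_2(s^*)=\ca$.
\item[(C)] $f_2(U(s^*))>p$. The deadline forces him to leave. Here $u^*=U(s^*)>s^*$.
\end{itemize}
\end{definition}

By \eqref{eq:norm} and the strict monotonicity of $D$, the lakes of each type form an open set, on which $s^*$ and $u^*$ are continuous.

\section{Construction of the forecasts}

We write $\hat\varphi(\omega)=\int e^{-i\omega y}\varphi(y)\,dy$, and $\delta$ for the unit mass at $0$. On the logarithmic time scale the catch rate is a location mixture:
\begin{equation}\label{eq:mix}
e^yf(e^y)=\int x\,\gamma(y+\log\lambda)\,dG,\qquad \gamma(y)=\exp(y-e^y).
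\end{equation}
Here $\hat\gamma(\omega)=\Gamma(1-i\omega)$ and $|\hat\gamma(\omega)|^2=\pi\omega/\sinh\pi\omega$, so
\begin{equation}\label{eq:gam}
e^{-\pi|\omega|/2}\le|\hat\gamma(\omega)|\le(1+2\pi|\omega|)^{1/2}e^{-\pi|\omega|/2}.
\end{equation}

\subsection{Two kernels}

For $W\ge1$ let $a(y)=(1-\cos Wy)/y^2$ for $y>0$, $a(0)=W^2/2$, and $a(y)=0$ for $y<0$. This is one half of the Fej\'er kernel, and therefore
\begin{equation}\label{eq:fej}
\re\hat a(\omega)=\tfrac\pi2(W-|\omega|)^+ .
\end{equation}
Define
\[
k=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,a^{*j},\qquad g=\sum_{j\ge1}\frac1{j!}\,a^{*j}.
\]
The series converge in $L^1$. They also converge locally uniformly, because
\begin{equation}\label{eq:pow}
0\le a^{*j}(y)\le (W^2/2)^j\,y^{j-1}/(j-1)!\qquad(y\ge0).
\end{equation}
Thus $k$ and $g$ vanish on $(-\infty,0)$ and are continuous on $[0,\infty)$, with $k(0)=g(0)=W^2/2$ and $g\ge0$. Moreover
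\[
1-\hat k=e^{-\hat a},\qquad 1+\hat g=e^{\hat a},\qquad(\delta-k)*(\delta+g)=\delta .
\]
From $y\,a^{*j}=j\,(ya)*a^{*(j-1)}$ we obtain
\begin{equation}\label{eq:ren}
yk=(ya)*(\delta-k),\qquad yg=(ya)*(\delta+g).
\end{equation}

\begin{lemma}\label{lem:k}
With an absolute constant $C$,
\begin{itemize}
\item[\rm(i)] $W^2/2-W/\pi\le\|k\|_2^2\le W^2/2$ and $\|yk\|_2^2\le\pi W/2$;
\item[\rm(ii)] $\|k\|_\infty\le CW^3$ and $\|k(\cdot+\eta)-k\|_2^2\le CW^4|\eta|$;
\item[\rm(iii)] $k(y)=(1+o(1))W^2/2$ if $W\to\infty$ and $0\le y=o(W^{-2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\re\hat a\ge0$, we have $|1-\hat k|\le1$, $|\hat k|\le|\hat a|$ and $|\hat k-\hat a|\le|\hat a|^2/2$. In particular $k\in L^2$.

The function $2\re\hat k-|\hat k|^2=1-|1-\hat k|^2$ takes values in $[0,1]$ and vanishes outside $[-W,W]$. Hence $2\re\hat k$ is integrable. It is the transform of the continuous function $k(|y|)$, so its integral is $2\pi k(0)$. Plancherel's theorem gives the first part of (i). Convolution with $\delta-k$ is a contraction of $L^2$, so \eqref{eq:ren} gives $\|yk\|_2^2\le\|ya\|_2^2=\pi W/2$.

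By Fourier inversion, $\|k-a\|_\infty\le\|a\|_2^2/2\le CW^3$. Further, $|\hat k|\le|\hat a|$ gives $\|k(\cdot+\eta)-k\|_2\le\|a(\cdot+\eta)-a\|_2$. The supremum and the total variation of $a$ are at most $CW^2$, and (ii) follows. Part (iii) follows from \eqref{eq:pow} and the formula for $a$.
\end{proof}

\begin{lemma}\label{lem:g}
For $h\ge0$ put $B(h)=1+\int_0^hg$ and $\alpha(h)=\arccos(e^{-h})$.
\begin{itemize}
\item[\rm(i)] $B(h)\le e^{W\alpha(h)}$.
\item[\rm(ii)] If $W\to\infty$ and $h_W\to h>0$, then $g(h_W)\ge e^{W\alpha(h)-o(W)}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $z>0$ the Laplace transform of $\delta+g$ at $Wz$ is $e^{W\ell(z)}$, where
\[
\ell(z)=\int_0^\infty e^{-zy}\,\frac{1-\cos y}{y^2}\,dy=\arctan\frac1z-\frac z2\log(1+z^{-2}).
\]
For $h>0$ and $z=z(h)=(e^{2h}-1)^{-1/2}$ we have $-\ell'(z)=h$ and $zh+\ell(z)=\alpha(h)$. Since $g\ge0$, we get $B(h)\le e^{Wzh+W\ell(z)}$. This is (i), the case $h=0$ being trivial.

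For (ii), fix $h'\in(0,h)$ and $0<\eta<\min(h',h-h')$, and let $z=z(h')$. The probability measure $e^{-W(zy+\ell(z))}(\delta+g)(dy)$ has mean $h'$ and variance $\ell''(z)/W$. By Chebyshev's inequality, for large $W$,
\begin{equation}\label{eq:cramer}
\int_{h'-\eta}^{h'+\eta}g\ \ge\ \tfrac12\,e^{W(\alpha(h')-z\eta)}.
\end{equation}
Let $b(y)=(1-\cos Wy)\mathbb I_{\{y\ge0\}}$. By \eqref{eq:ren}, on $[0,2h]$ we have $g\ge(2h)^{-2}\,b*g$, and hence $g\ge(2h)^{-4}\,b*b*g$. For $y\ge0$,
\[
(b*b)(y)=y+\frac y2\cos Wy-\frac3{2W}\sin Wy\ \ge\ \frac y2-\frac3{2W}.
\]
Since $h'+\eta<h$, for large $W$ the value $g(h_W)$ is at least a fixed positive multiple of the integral in \eqref{eq:cramer}. Let $W\to\infty$, then $\eta\downarrow0$, and then $h'\uparrow h$.
\end{proof}

\subsection{The present and the future catch rate}

In all forecasts we take $W=\pi^{-1}\log(nL^3)$. For $h\ge0$ define $k_h$ by
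\[
\delta-k_h=(\delta-k)*(\delta+g\,\mathbb I_{[0,h)}).
\]
Since $(\delta-k)*(\delta+g)=\delta$, the function $k_h$ vanishes on $(-\infty,h)$. For $y\ge h$ it equals $k(y)+\int_0^hk(y-z)g(z)\,dz$. Thus $k_0=k$, and
\begin{equation}\label{eq:kh}
\|k_h\|_2\le B(h)\|k\|_2,\qquad\|k_h\|_\infty\le B(h)\|k\|_\infty,\qquad|1-\hat k_h|\le B(h)\,e^{-\re\hat a}.
\end{equation}
For $0<s\le u$ the forecast of $f(u)$ made at exposure $s$ is
\[
\tf(u|s)=\frac1{nu}\sum_jX_j\,k_h\Bigl(\log\frac u{Z_j}\Bigr),\qquad h=\log\frac us .
\]
Only the fish with $Z_j\le s$ contribute to the sum. We write $\tf(t)=\tf(t|t)$, and $e(t)$ for its error under the true stock.

\begin{lemma}\label{lem:est}
{\rm(i)} For every $K$ there is $n_0$ such that, if $n\ge n_0$, $\|G\|\le K$ and $0<s\le u$, then with probability at least $1-n^{-5}$
\begin{equation}\label{eq:err}
u\,|\tf(u|s)-f(u)|\le L^4\,n^{-\frac1\pi\arcsin(s/u)}.
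\end{equation}
{\rm(ii)} Let the true stock be $G^{[n]}\to G$, and let $T_n\to T>0$. Then
\[
\bE e(T_n)=O(n^{-1/2}),\qquad n\operatorname{Var}e(T_n)=(1+o(1))\frac{v(T)L^2}{2\pi^2T},\qquad\bE e(T_n)^4=O(1).
\]
{\rm(iii)} In the setting of {\rm(ii)}, for each $t$ with $|t-T_n|\le n^{-1/3}$ we have $|e(t)-e(T_n)|\le Cn^{-1/2}$ with probability at least $1-2n^{-5}$.
\end{lemma}

\begin{proof}
Let $\varphi(y)=e^yf(e^y)$, $\psi(y)=e^yv(e^y)$ and $Y=u\tf(u|s)$. By Campbell's formulas,
\[
\bE Y=(k_h*\varphi)(\log u),\qquad\operatorname{Var}Y=\frac1n\int k_h(y)^2\psi(\log u-y)\,dy .
\]
By \eqref{eq:mix}, $|\hat\varphi|\le K|\hat\gamma|$. Fourier inversion, \eqref{eq:gam}, \eqref{eq:fej} and \eqref{eq:kh} give
\begin{equation}\label{eq:bias}
\begin{split}
|\bE Y-uf(u)|&\le CB(h)\int(1+|\omega|)^{1/2}e^{-\frac\pi2\max(W,|\omega|)}\,d\omega\\
&\le CB(h)W^{3/2}e^{-\pi W/2}\le CB(h)n^{-1/2}.
\end{split}
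\end{equation}
We use Bernstein's inequality for a sum $Y$ over the points of a Poisson process (see \cite{RB}). If the variance is $V$ and the summands are bounded in absolute value by $b$, then
\begin{equation}\label{eq:bern}
\bP\bigl(|Y-\bE Y|>\sqrt{2Vz}+bz\bigr)\le2e^{-z},\qquad z>0 .
\end{equation}
By Lemma~\ref{lem:k} and \eqref{eq:kh}, here $V\le CB(h)^2L^2/n$ and $b\le CB(h)L^3/n$. With $z=6L$ we find that $|Y-uf(u)|\le B(h)L^2n^{-1/2}$ with the required probability. By Lemma~\ref{lem:g}(i), $B(h)n^{-1/2}\le L^{3/2}e^{-W\arcsin(s/u)}$. As $W\ge L/\pi$, this proves (i).

The bias in (ii) is \eqref{eq:bias} with $h=0$. The function $\psi$ is a mixture as in \eqref{eq:mix}, so it is Lipschitz with constant $C\|G\|$. Also $\int yk^2\le\|k\|_2\|yk\|_2=O(W^{3/2})$. Therefore
\[
nT_n^2\operatorname{Var}e(T_n)=T_nv^{[n]}(T_n)\,W^2/2+O(W^{3/2}).
\]
The fourth central moment of a Poisson sum is at most $3V^2+b^2V$. This proves (ii).

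For (iii), the mean of $te(t)-T_ne(T_n)$ is $O(n^{-1/2})$ by \eqref{eq:bias}. Its random part is a Poisson sum with $V\le CL^4n^{-4/3}$ and $b\le CL^3/n$, by Lemma~\ref{lem:k}(ii). By \eqref{eq:bern} it is $O(n^{-1/2})$ with probability at least $1-n^{-5}$. It differs from $T_n(e(t)-e(T_n))$ by $(t-T_n)e(t)$, which is $o(n^{-1/2})$ when \eqref{eq:err} holds with $s=u=t$.
\end{proof}

\section{Construction of the second stopping time}

After the first stop the angler has one rod, with $c=p$. In this section we solve the one-rod problem for general $c$ and $t_1$. The \emph{inspection moments} are the multiples of $1/n$ which are not smaller than $(\log L)^2/L$. Let $T_n^\circ$ be the first inspection moment $t\le t_1$ with $\tf(t)\le c$, and let $T_n^\circ=t_1$ if there is none.

\subsection{The first passage of a forecast}

The following lemma is deterministic. Its error terms depend on $\tD_n$ only through the bounds assumed.

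\begin{lemma}\label{lem:pass}
Let $D_n$ be decreasing functions on $(0,t_1]$ with zeros $T_n\to T\in(0,t_1)$. Suppose that on a compact interval $\cN$ with $T$ in its interior the $D_n$ are $C^1$, and that $D_n'$ converges uniformly there to a negative function, equal to $-d$ at $T$. Let $\tD_n-D_n\to0$ uniformly over the inspection moments in $(0,t_1]$, and let $|\tD_n-D_n|\le r_n$ at those in $\cN$. Let $\tT$ be the first inspection moment with $\tD_n\le0$, and put $\Lambda_n=\int_{\tT}^{T_n}D_n$.
\begin{itemize}
\item[\rm(i)] $\tT\to T$ and $\Lambda_n\le C(r_n+1/n)^2$.
\item[\rm(ii)] Suppose also that $r_n=o(n^{-1/3})$, and that for some numbers $\xi_n$ we have $|\tD_n-D_n-\xi_n|\le Cn^{-1/2}$ at the inspection moments within $n^{-1/3}$ of $T_n$. Then
\[
\Lambda_n=\frac{1+o(1)}{2d}\,\bigl(\xi_n+O(n^{-1/2})\bigr)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Outside any neighbourhood of $T$ the functions $D_n$ are eventually bounded away from zero. So $\tT$ exists for large $n$, $\tT\to T$, and
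\begin{equation}\label{eq:sand}
\tD_n(\tT)\le0<\tD_n(\tT-1/n).
\end{equation}
Hence $|D_n(\tT)|\le r_n+C/n$. By the mean value theorem, $D_n(\tT)=(d+o(1))(T_n-\tT)$ and $\Lambda_n=(1+o(1))D_n(\tT)^2/(2d)$. This gives (i). In (ii) it gives $|\tT-T_n|=o(n^{-1/3})$, and then \eqref{eq:sand} yields $D_n(\tT)=-\xi_n+O(n^{-1/2})$.
\end{proof}

\subsection{The least favourable stocks}

In this subsection, and wherever it is applied, $k$ and $g$ are built with $W=(L-\sqrt L)/\pi$. We join them into one continuous integrable function
\[
\chi(y)=k(-y)\quad(y\le0),\qquad\chi(y)=g(y)\quad(y\ge0).
\]
Its transform is
\begin{equation}\label{eq:chi}
\hat\chi=e^{\hat a}-e^{-\overline{\hat a}}=2e^{i\im\hat a}\sinh(\re\hat a),
\end{equation}
which vanishes outside $[-W,W]$. This allows us to realize $\chi$ as a perturbation of the catch rate. The angler will have seen its part $k$, but not its part $g$.

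For a stock $G$, let $H$ be its marginal on the values. Let $Q$ be the law of $\lambda$ when $\log\lambda$ is standard Cauchy, and put
\[
\bar G=G+L^{-1/2}\,Q\otimes H .
\]

\begin{lemma}\label{lem:fam}
Let $t_n\to T>0$. There are stocks $G^\theta$, $|\theta|\le n^{-1/2}$, affine in $\theta$, and numbers $V_n\to Tv(T)$ such that, uniformly in $\theta$,
\begin{itemize}
\item[\rm(i)] $\|G^\theta-\bar G\|=O(L^{-4})$;
\item[\rm(ii)] $\partial_\theta f^\theta(t)=V_n\,t^{-1}\chi(\log(t/t_n))$ for all $t>0$;
\item[\rm(iii)] the Fisher information about $\theta$ in the record on $(0,t_n]$ is at most $(1+o(1))\,nV_nW^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Define a real function $m$ by $\hat m=\hat\chi/\hat\gamma$. Since $ya\in L^2$, the function $\hat a$ is locally absolutely continuous, and $\|\hat a'\|_2=O(\sqrt W)$. The series for the digamma function gives $|\hat\gamma'/\hat\gamma|\le C(1+|\omega|)$. By \eqref{eq:gam}, \eqref{eq:fej} and \eqref{eq:chi}, $\hat m$ is absolutely continuous, vanishes outside $[-W,W]$, and satisfies
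\[
|\hat m|\le e^{\pi W/2},\qquad|\hat m'|\le C(W+|\hat a'|)\,e^{\pi W/2}.
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:m}
\|m\|_1\le C(\|\hat m\|_2+\|\hat m'\|_2)\le CL^{3/2}e^{-\sqrt L/2}\,n^{1/2}.
\end{equation}
Let $\mu$ be the image of $m(y)\,dy$ under $y\mapsto\lambda=e^{-y}/t_n$. Since $\gamma*m=\chi$,
\[
\int\lambda te^{-\lambda t}\mu(d\lambda)=\chi(\log(t/t_n)).
\]
Put $\nu(dx)=\int_\lambda\lambda t_ne^{-\lambda t_n}\bar G(d\lambda,dx)$ and $V_n=\int x^2d\nu$. Then $V_n\to Tv(T)$. Define
\[
G^\theta=\bar G+(n^{-1/2}|\mu|+\theta\mu)\otimes x\nu(dx)\ \ge\ \bar G .
\]
Now (ii) holds, and (i) follows from \eqref{eq:m}.

The measure $\nu$ is equivalent to $H$, and $\nu\le H$ because $\gamma\le1/e$. In the variables $y=\log(t_n/Z)\ge0$ and $x$, the record on $(0,t_n]$ has intensity
\[
n\,dy\int_\lambda\gamma(\log(\lambda t_n)-y)\,G^\theta(d\lambda,dx)=:n\,r_\theta(y,x)\,dy\,\nu(dx),
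\]
and $\partial_\theta r_\theta=xk(y)$. Since $\gamma(z-y)\ge e^{-y}\gamma(z)$ for $y\ge0$, we have $r_\theta\ge e^{-y}$. The Cauchy component alone gives $r_\theta\ge C^{-1}L^{-1/2}(1+y^2)^{-1}$. Fix $\varepsilon>0$, and use the first bound for $y\le\varepsilon$ and the second for $y>\varepsilon$. The Fisher information is
\[
n\iint\frac{x^2k(y)^2}{r_\theta(y,x)}\,dy\,\nu(dx)\le nV_n\bigl(e^\varepsilon\|k\|_2^2+C_\varepsilon L^{1/2}\|yk\|_2^2\bigr).
\]
By Lemma~\ref{lem:k}(i), the bracket is at most $e^\varepsilon W^2/2+O(L^{3/2})$. Since $\varepsilon$ is arbitrary, (iii) follows.
\end{proof}

Let $\Pi$ be the prior with density $\sqrt n\cos^2(\pi\sqrt n\,\theta/2)$ on $|\theta|\le n^{-1/2}$. Its Fisher information is $\pi^2n$.

\begin{lemma}\label{lem:vt}
Consider an observation consisting of the records on $(0,t_n]$ of one or two independent families from Lemma~\ref{lem:fam}, and of independent variables whose law does not depend on $\theta$. Let its Fisher information be at most $I$. Let $J_\theta$ be concave functions with $J_\theta''\le-d<0$ on $\cN_n=[t_n-2L^{-3},t_n]$. Suppose that they are maximized at points $T_\theta\in\cN_n$, where $\theta\mapsto T_\theta$ is $C^1$ and $|\partial_\theta T_\theta|\ge b>0$. If $\sigma\wedge t_n$ is a function of the observation, then
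\[
\int n\,\bE_\theta[J_\theta(T_\theta)-J_\theta(\sigma)]\,\Pi(d\theta)\ \ge\ \frac{n\,d\,b^2}{2(I+\pi^2n)} .
\]
\end{lemma}

\begin{proof}
Let $\sigma'$ be the point of $\cN_n$ nearest to $\sigma$. It is a function of the observation. By concavity,
\[
J_\theta(T_\theta)-J_\theta(\sigma)\ge J_\theta(T_\theta)-J_\theta(\sigma')\ge\tfrac d2(\sigma'-T_\theta)^2 .
\]
The intensities have finite mass, are positive and are affine in $\theta$. So the likelihood is smooth in $\theta$, and the score has mean zero. The van Trees inequality (Gill and Levit~\cite{GiL}) states that
\[
\int\bE_\theta(\sigma'-T_\theta)^2\,d\Pi\ \ge\ \frac{\bigl(\int\partial_\theta T_\theta\,d\Pi\bigr)^2}{I+\pi^2n}.
\]
The derivative $\partial_\theta T_\theta$ has constant sign, so the numerator is at least $b^2$.
\end{proof}

\subsection{The regret with one rod}

\begin{theorem}\label{th:one}
Let $G$ be a stock with $f(T)=c$ for some $T\in(0,t_1)$, and put
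\[
\kappa=\frac{v(T)}{4\pi^2\,T\,|f'(T)|}.
\]
\begin{itemize}
\item[\rm(i)] For every sequence $G^{[n]}\to G$, including the constant one,
\[
R_n(T_n^\circ,G^{[n]})=(\kappa+o(1))\log^2n .
\]
\item[\rm(ii)] For every sequence of stopping times $\tau_n$ there are stocks $G^{[n]}\to G$ such that
\[
R_n(\tau_n,G^{[n]})\ge(\kappa-o(1))\log^2n .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $T_n\to T$ be the root of $f^{[n]}=c$. Let $\Omega_n$ be the event that \eqref{eq:err} with $s=u=t$ holds at all inspection moments $t\le t_1$, and that the bound of Lemma~\ref{lem:est}(iii) holds at those within $n^{-1/3}$ of $T_n$. Then $\bP(\Omega_n^c)=O(n^{-4})$. The loss is bounded, so $\Omega_n^c$ contributes $o(1)$ to the regret.

On $\Omega_n$, Lemma~\ref{lem:pass}(ii) applies with $D_n=f^{[n]}-c$, $\tD_n=\tf-c$, $r_n=L^5n^{-1/2}$ and $\xi_n=e(T_n)$, and the loss is $\Lambda_n$. By Lemma~\ref{lem:est}(ii) and the Cauchy--Schwarz inequality, $n\bE[\xi_n^2;\Omega_n^c]=o(1)$ and $\sqrt n\,\bE|\xi_n|=O(L)$. Hence
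\[
R_n=(1+o(1))\frac{n\,\bE\xi_n^2}{2|f'(T)|}+O(L)=(\kappa+o(1))L^2 .
\]

(ii) Let $\bar T\to T$ be the optimal time for $\bar G$. Apply Lemma~\ref{lem:fam} with $t_n=\bar T+L^{-3}$, and put $J_\theta(t)=F^\theta(t)-ct$. By Lemma~\ref{lem:fam}(i) and \eqref{eq:norm}, the maximizer is $T_\theta=\bar T+O(L^{-4})\in\cN_n$. The implicit function theorem, Lemma~\ref{lem:fam}(ii) and Lemma~\ref{lem:k}(iii) give, uniformly in $\theta$,
\[
\partial_\theta T_\theta=\frac{V_n\,k(\log(t_n/T_\theta))}{T_\theta\,|(f^\theta)'(T_\theta)|}=(1+o(1))\frac{v(T)W^2}{2|f'(T)|}.
\]
Use Lemma~\ref{lem:vt} with $d=(1+o(1))|f'(T)|$ and $I=(1+o(1))nTv(T)W^2/2$. It shows that the $\Pi$-average of $R_n(\tau_n,G^\theta)$ is at least
\[
(1-o(1))\frac{v(T)W^2}{4T|f'(T)|}=(\kappa-o(1))L^2 .
\]
Choose $\theta$ at which the regret is at least its average, and let $G^{[n]}=G^\theta$.
\end{proof}

\section{Construction of the first stopping time}

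We replace the unknown rates in \eqref{eq:D} by their forecasts:
\[
\tD(s)=\tf_1(s)-q-(p-\tf_2(s))^+-(\rho-1)\bigl(\tf_2(U(s)|s)-p\bigr)^+ .
\]
Let $\sigma$ be the first inspection moment $s\le t_0$ with $\tD(s)\le0$, or $t_0$ if there is none. Let $\tau$ be the first inspection moment $u\in[\sigma,U(\sigma)]$ with $\tf_2(u)\le p$, or $U(\sigma)$ if there is none. Then $S_n^\circ=(\sigma,\tau)$ is a strategy. It uses only $n$, $\rho$, $t_0$ and the costs.

Suppose that $\|G_1\|,\|G_2\|\le K$, and recall that $t_0\le U(s)\le\rho t_0$. By Lemma~\ref{lem:est}(i), outside an event of probability $O(n^{-4})$,
\begin{equation}\label{eq:good}
|e_i(u)|\le L^5n^{-1/2},\qquad|\tf_2(U(s)|s)-f_2(U(s))|\le t_0^{-1}L^4\,n^{-\frac1\pi\arcsin(s/U(s))}
\end{equation}
for $i=1,2$ and all inspection moments $u\le\rho t_0$ and $s\le t_0$. The last power of $n$ is at most $\exp(-(\log L)^2/(\pi\rho t_0))$. Hence all the errors in \eqref{eq:good} are $o(1/L)$, and
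\begin{equation}\label{eq:unif}
\max_s|\tD(s)-D(s)|=o(1/L),
\end{equation}
uniformly over such lakes.

\subsection{Regular lakes}

For a regular lake put
\begin{align*}
\kappa&=\frac1{4\pi^2}\left(\frac{v_1(s^*)}{s^*|f_1'(s^*)|}+\frac{v_2(u^*)}{u^*|f_2'(u^*)|}\right)&&\text{in type (A)},\\
\kappa&=\frac1{4\pi^2}\cdot\frac{v_1(s^*)+v_2(s^*)}{s^*\,|f_1'(s^*)+f_2'(s^*)|}&&\text{in type (B)},\\
\beta&=\frac2\pi\arccos\frac{s^*}{u^*}&&\text{in type (C)}.
\end{align*}
The following theorem is the main result.

\begin{theorem}\label{th:two}
Let $\vG$ be a regular lake.
\begin{itemize}
\item[\rm(i)] For every sequence $\vG^{[n]}\to\vG$,
\begin{align*}
R_n(S_n^\circ,\vG^{[n]})&=(\kappa+o(1))\log^2n&&\text{in types {\rm(A)} and {\rm(B)}},\\
R_n(S_n^\circ,\vG^{[n]})&\le n^{\beta+o(1)}&&\text{in type {\rm(C)}}.
\end{align*}
\item[\rm(ii)] For every sequence of strategies $S_n$ there are lakes $\vG^{[n]}\to\vG$ such that
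\begin{align*}
R_n(S_n,\vG^{[n]})&\ge(\kappa-o(1))\log^2n&&\text{in types {\rm(A)} and {\rm(B)}},\\
R_n(S_n,\vG^{[n]})&\ge n^{\beta-o(1)}&&\text{in type {\rm(C)}}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $(s_n,u_n)\to(s^*,u^*)$ be the optimal pair for $\vG^{[n]}$. We work on the event that \eqref{eq:good} holds and that the bound of Lemma~\ref{lem:est}(iii) holds, for both stocks, at the inspection moments within $n^{-1/3}$ of $s_n$ and of $u_n$. Its complement has probability $O(n^{-4})$ and is negligible, as in Theorem~\ref{th:one}.

Let $\cN$ be a small fixed interval around $s^*$. By regularity, the arguments of the two positive parts in \eqref{eq:D} are bounded away from zero on $\cN$. They have the same signs there in $D$, $D^{[n]}$ and $\tD$. By \eqref{eq:unif}, Lemma~\ref{lem:pass} applies to $D^{[n]}$ and $\tD$. In particular $\sigma\to s^*$, and $\Lambda_n=J^{[n]}(s_n)-J^{[n]}(\sigma)$.

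\emph{Type} (A). On $\cN$ we have $D^{[n]}=f_1^{[n]}-q$ and $\tD=\tf_1-q$. By Lemma~\ref{lem:pass} with $t_1=\rho t_0$, the first of all inspection moments with $\tf_2\le p$ tends to $u^*\in(s^*,U(s^*))$. It therefore equals $\tau$. The loss is the sum of two one-rod losses, for $F_1^{[n]}(s)-qs$ and for $F_2^{[n]}(u)-pu$. Lemma~\ref{lem:pass}(ii) applies to them with $\xi_n=e_1(s_n)$ and $\xi_n=e_2(u_n)$. The calculation in Theorem~\ref{th:one}(i) gives the two terms of $\kappa$.

\emph{Type} (B). On $\cN$ we have $D^{[n]}=f_1^{[n]}+f_2^{[n]}-\ca$ and $\tD-D^{[n]}=e_1+e_2$. Both $\tf_2(\sigma)$ and $f_2^{[n]}(\sigma)$ are less than $p$. So $\tau=\sigma$, which is the best second stop given $\sigma$, and the loss is $\Lambda_n$. Apply Lemma~\ref{lem:pass}(ii) with $\xi_n=e_1(s_n)+e_2(s_n)$. The two errors are independent, so their variances add, and the same calculation gives $\kappa$.

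\emph{Type} (C). On $[\sigma,U(\sigma)]$ the function $f_2^{[n]}-p$ exceeds a fixed positive number. So $\tau=U(\sigma)$, which is again the best second stop, and the loss is $\Lambda_n$. By \eqref{eq:good} and Lemma~\ref{lem:pass}(i),
\[
n\Lambda_n\le CL^{10}\max_{s\in\cN}n^{1-\frac2\pi\arcsin(s/U(s))}=CL^{10}\max_{s\in\cN}n^{\frac2\pi\arccos(s/U(s))}.
\]
The interval $\cN$ can be taken arbitrarily small, which proves (i).

(ii) Let $(\bar s,\bar u)$ be the optimal pair for $(\bar G_1,\bar G_2)$. The lakes constructed below converge to $\vG$ uniformly in the parameters, so they have the type of $\vG$. By Lemma~\ref{lem:fam}(i), their optimal pairs are within $O(L^{-4})$ of $(\bar s,\bar u)$. It suffices to bound the prior average of the regret of $S_n=(\sigma,\tau)$.

\emph{Type} (A). Apply Lemma~\ref{lem:fam} to $G_1$ with $t_n=\bar s+L^{-3}$, and to $G_2$ with $t_n=\bar u+L^{-3}$. Let the parameters $\theta_1,\theta_2$ be independent with law $\Pi$. The loss is the sum of two one-rod losses. For the first one, fix $\theta_2$ and include the whole second record in the observation. Its law does not depend on $\theta_1$, so Lemma~\ref{lem:vt} applies to $\sigma$ exactly as in Theorem~\ref{th:one}(ii). For the second one, fix $\theta_1$, include the whole first record, and apply the lemma to $\tau$. The two bounds add up to $(\kappa-o(1))L^2$.

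In the other two types we take $t_n=\bar s+L^{-3}$. We use that the loss is at least $\max J-J(\sigma)$, and that $\sigma\wedge t_n$ is $\cF_{t_n,t_n}$-measurable. Let $T_\theta$ be the zero of $D^\theta$.

\emph{Type} (B). Apply Lemma~\ref{lem:fam} to both stocks with the same parameter $\theta$. Near $s^*$ we have $D^\theta=f_1^\theta+f_2^\theta-\ca$. The derivatives in $\theta$ add, and so do the Fisher informations. The calculation in Theorem~\ref{th:one}(ii) thus holds with $f=f_1+f_2$ and $v=v_1+v_2$.

\emph{Type} (C). Keep the first stock equal to $\bar G_1$, and apply Lemma~\ref{lem:fam} to the second. Near $s^*$,
\[
D^\theta(s)=\bar f_1(s)-q-(\rho-1)\bigl(f_2^\theta(U(s))-p\bigr),
\]
and $\partial_sD^\theta=\bar f_1'(s)+(\rho-1)^2(f_2^\theta)'(U(s))$ lies between two negative constants. By Lemma~\ref{lem:fam}(ii),
\[
|\partial_\theta T_\theta|\ge C^{-1}g\bigl(\log(U(T_\theta)/t_n)\bigr).
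\]
The argument of $g$ tends to $\log(u^*/s^*)>0$ uniformly in $\theta$. Lemma~\ref{lem:g}(ii) therefore gives $|\partial_\theta T_\theta|\ge n^{\beta/2-o(1)}$. The Fisher information is $O(nL^2)$, and Lemma~\ref{lem:vt} yields the bound $n^{\beta-o(1)}$.
\end{proof}

A strategy can be tailored to one lake and have no regret there, so no lower bound holds at every fixed lake. The bounds do hold at a typical fixed lake, in the sense of Baire category.

\begin{corollary}\label{cor:baire}
Let $S_n$ be any sequence of strategies. For all regular lakes $\vG$ outside a meagre set,
\[
\limsup_n\frac{R_n(S_n,\vG)}{\log^2n}\ge\kappa\ \text{ in types {\rm(A), (B)}},\qquad\limsup_n\frac{\log R_n(S_n,\vG)}{\log n}\ge\beta\ \text{ in type {\rm(C)}}.
\]
The first bound also holds for one rod, outside a meagre subset of the stocks of Theorem~\ref{th:one}.
\end{corollary}

\begin{proof}
Under two stocks $G$ and $G'$, the probabilities of an event determined by the record differ by at most $n\|G-G'\|$. Together with \eqref{eq:norm}, this shows that $R_n(S_n,\cdot)$ is continuous. So are $\kappa$ and $\beta$. Within type (A) or (B), the set where $R_n\le(\kappa-1/j)L^2$ for all $n\ge j$ is therefore closed. It has empty interior by Theorem~\ref{th:two}(ii). The union over $j$ contains all the exceptions. In type (C) use the condition $R_n\le n^{\beta-1/j}$, and for one rod use Theorem~\ref{th:one}(ii).
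\end{proof}

\subsection{The worst lake}

The exponent $\beta$ tends to $1$ as $s^*/u^*\to0$. The hardest lakes are those on which the technique may have to be changed at once.

\begin{theorem}\label{th:worst}
There is $K_0$, depending only on $\rho,t_0,\ca,\cb$, such that for every $K\ge K_0$ there is $C$ for which
\[
\frac n{C\log n}\ \le\ \inf_S\ \sup_{\|G_1\|,\|G_2\|\le K}R_n(S,\vG)\ \le\ \frac{Cn}{\log n}
\]
for all large $n$. For the strategy $S_n^\circ$, which does not use $K$, the supremum is $O(n(\log\log n)^2/\log n)$.
\end{theorem}

\begin{proof}
\emph{The strategy $S_n^\circ$.} We have $D\ge-C$ uniformly over the lakes considered. Suppose that \eqref{eq:good} holds, so that $|\tD-D|\le1/L$ by \eqref{eq:unif}. If $\sigma<s^*$, then $0\le D\le1/L$ on $[\sigma,s^*]$. If $\sigma>s^*$, consider a point $s$ with $(\log L)^2/L\le s<\sigma-1/n$. There is an inspection moment in $[s,\sigma)$, so $D(s)\ge-1/L$. In both cases
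\[
J(s^*)-J(\sigma)=\int_\sigma^{s^*}D\le C(\log L)^2/L .
\]
The same argument for $f_2-p$ on $[\sigma,U(\sigma)]$ gives
\begin{equation}\label{eq:second}
J(\sigma)-w(\sigma,\tau)\le C/L .
\end{equation}
This proves the last assertion.

\emph{The upper bound.} We need a better forecast for $s$ of order $1/L$. We use the approximation of monomials due to Newman and Rivlin~\cite{NR}, in the form given in \cite{SV}. Let $\mathsf T_j$ be the Chebyshev polynomials and $Y_N$ a simple random walk after $N$ steps. Then $z^N=\bE\,\mathsf T_{|Y_N|}(z)$. Put $r=\lfloor L/10\rfloor$ and
\[
P_N(z)=\bE[\mathsf T_{|Y_N|}(z);\,|Y_N|\le r]=\sum_{j\le r}b_{N,j}z^j .
\]
Hoeffding's inequality gives $|P_N(z)-z^N|\le2e^{-r^2/(2N)}$ on $[0,1]$. The recurrence for $\mathsf T_j$ gives $\sum_j|b_{N,j}|\le3^r\le n^{1/8}$.

By Kolmogorov's inequality, $\sup_t|M_2(t)/n-F_2(t)|\le n^{-1/4}$ with probability at least $1-Kn^{-1/2}$. Assume this. Let $s\in[1/L,t_0]$, $\eta=s/r$ and $u_1=(\rho+3)t_0$. We have
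\[
\sum_jb_{N,j}F_2(j\eta)=\int x\bigl(P_N(1)-P_N(e^{-\lambda\eta})\bigr)\,dG_2 .
\]
So for $N\eta\le u_1$ the sum $n^{-1}\sum_jb_{N,j}M_2(j\eta)$, which is known at time $s$, estimates $F_2(N\eta)$ with error at most
\[
\zeta=4Ke^{-rs/(2u_1)}+n^{-1/8}.
\]
Let $u'$ be the least multiple of $\eta$ with $u'\ge U(s)$, and $u''$ the least one with $u''\ge u'+t_0\min(1,\sqrt\zeta)$. Then $u''\le u_1$. Since $|f_2'|\le K/t_0^2$ on $[t_0,\infty)$, the difference quotient of the estimates at $u'$ and $u''$ is within $C(\sqrt\zeta+\eta)$ of $f_2(U(s))$.

Use this quotient in $\tD$ instead of $\tf_2(U(s)|s)$, and start the inspection moments at $1/L$. The first bound in \eqref{eq:good} remains valid. Outside an event of probability $O(n^{-1/2})$, which contributes $O(\sqrt n)$ to the regret,
\[
|\tD(s)-D(s)|\le\varepsilon(s):=C_1(e^{-Ls/C_1}+1/L)
\]
at all inspection moments $s\le t_0$. Here $C_1$ depends only on $K$, $\rho$ and $t_0$. Let $\sigma$ be the first such moment with $\tD+\varepsilon\le0$, or $t_0$ if there is none, and define $\tau$ as before. Then $\sigma\ge s^*$. Both $D$ and $\varepsilon$ decrease, so $D\ge-2\varepsilon$ on $[1/L,\sigma-1/n)$. Hence
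\[
J(s^*)-J(\sigma)\le C/L+2\int_0^{t_0}\varepsilon(s)\,ds=O(1/L),
\]
and \eqref{eq:second} completes the upper bound.

\emph{The lower bound.} Put $u_0=\rho t_0$, $\eta=1/(4eu_0)$, $r=\lceil L\rceil$ and $A=6r^2/u_0$. The function $\lambda e^{-\lambda u_0}$ vanishes at $0$ and has maximum $4\eta$ at $1/u_0$. Suppose that a polynomial $P$ of degree at most $r$ is within $\eta$ of it on $[0,A]$. Then $|P|\le5\eta$, and Markov's inequality gives $|P'|\le10\eta r^2/A=\frac53\eta u_0$. This contradicts $P(1/u_0)-P(0)\ge2\eta$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on $[0,A]$ with $\|\mu\|\le1$ which annihilates these polynomials and satisfies $\int\lambda e^{-\lambda u_0}d\mu\ge\eta$.

Give all fish the value $1$, so that a stock is a measure in $\lambda$. Let $\mu^\pm$ be the positive and negative parts of $\mu$ on $(0,A]$, and let $\delta_1$ be the unit mass at $\lambda=1$. Put
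\begin{align*}
G_2^\pm&=b_2\delta_1+\mu^\pm,& b_2&=e^{u_0}\bigl(p+|q|/(\rho-1)+1\bigr),\\
G_1&=b_1\delta_1,& b_1&=q+(\rho-1)\bigl(\tfrac12f_2^+(u_0)+\tfrac12f_2^-(u_0)-p\bigr)>0 .
\end{align*}
The masses are bounded by some $K_0$ independent of $n$. Since $f_2^\pm>p$ on $(0,u_0]$, the lakes $(G_1,G_2^\pm)$ have
\[
D^\pm(s)=b_1e^{-s}-q-(\rho-1)\bigl(f_2^\pm(U(s))-p\bigr),\qquad\mp D^\pm(0+)\ge(\rho-1)\eta/2 .
\]
These functions are Lipschitz uniformly in $n$. So $\mp D^\pm\ge\varepsilon_0$ on $(0,s_0]$ for some fixed $\varepsilon_0,s_0>0$.

Let $t'=r/(e^3A)$, which is of order $1/L$. Taylor's formula and the vanishing moments give $|f_2^+(t)-f_2^-(t)|\le A^{r+1}t^r/r!$. Therefore
\[
n\int_0^{t'}|f_2^+-f_2^-|\le n\,\frac{(At')^{r+1}}{(r+1)!}\le n\,e^{-2(r+1)}\le\frac1n .
\]
Thus, for any strategy, the probabilities of $\{\sigma\le t'\}$ on the two lakes differ by at most $1/n$. On the lake $+$ the loss is at least $\varepsilon_0t'$ if $\sigma>t'$. On the lake $-$ it is at least $\varepsilon_0(s_0-t')\ge\varepsilon_0t'$ if $\sigma\le t'$. The two regrets add up to at least $(n-1)\varepsilon_0t'$, which is of order $n/L$.
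\end{proof}

\section{Examples}

\begin{remark}
If all fish have value $1$, then $v=f$, and the constant of Theorem~\ref{th:one} is $1/(4\pi^2E)$, where $E=T|f'(T)|/f(T)$ is the elasticity of the catch rate at the optimal time. For a stock of mass $b$ with a single rate $\lambda$ we have $E=\lambda T=\log(b\lambda/c)$. If the rates have a gamma distribution with shape $\alpha$ and scale $1$, then $E=(\alpha+1)T/(1+T)$. These values describe the regret of an angler who does not know that the stock has such a form.
\end{remark}

The next example shows that the order of the regret changes abruptly with the deadline, although the optimal decisions change continuously.

\begin{corollary}
Let both stocks be the unit mass at $(\lambda,x)=(1,1)$, and let $\rho=2$, $\ca=e^{-1}+e^{-2}$, $\cb=2e^{-2}$. If $t_0>3/2$, the locally minimax regret, in the sense of Theorem~\ref{th:two}, is $(3/(8\pi^2)+o(1))\log^2n$. If $1<t_0<3/2$, it is $n^{\beta(t_0)+o(1)}$, and $\beta(t_0)\to2/3$ as $t_0\uparrow3/2$.
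\end{corollary}

\begin{proof}
Here $f_i(t)=v_i(t)=e^{-t}$, $q=e^{-1}$, $p=e^{-2}$ and $U(s)=2t_0-s$. For $t_0>3/2$ the lake has type (A) with $(s^*,u^*)=(1,2)$, so $\kappa=(1+\frac12)/(4\pi^2)$. For $1<t_0<3/2$ we have
\[
D(s)=e^{-s}-e^{-1}-(e^{s-2t_0}-e^{-2})^+,\qquad D(0+)>0>D(1).
\]
So $0<s^*<1$, and the positive part is non-zero at $s^*$. The lake has type (C). As $t_0\uparrow3/2$ we have $(s^*,u^*)\to(1,2)$, and $\frac2\pi\arccos\frac12=\frac23$.
\end{proof}

\section{Conclusions}

We have determined the cost of not knowing the lake in the Poisson fishing model with exponential catch times, linear pay-offs and a finite horizon. On a regular lake, a stop which depends only on the present catch rate costs an explicit multiple of $\log^2n$. A stop which depends on a future rate costs a power of $n$, and in the worst case the cost is of order $n/\log n$. The local results rest on the kernels $k$ and $g$, which give both the forecasts and the least favourable stocks.

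Lakes which are not regular are covered only by Theorem~\ref{th:worst}, and in type (C) we have not identified the factor $n^{o(1)}$. The non-linear utilities and the game of two anglers formulated in \cite{KS} have not been treated. With a strictly concave utility of the total catch, the first stop depends on the future catch even without a deadline, so we expect a polynomial regret there as well.

\end{document}
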